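# Sharp Lipschitz Constants for the Generalisation Gap via Flatness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wasserstein PAC-Bayes bounds, and their interpolation with the KL divergence, rely on the generalisation gap being Lipschitz with a constant that decreases with the sample size $m$. This paper determines that constant. For possibly non-convex losses on $\mathbb R^d$ whose Hessians have operator norm at most $\beta$ and trace norm at most $k\beta$, its worst-case value on a ball of radius $r$ is
$$\beta r\sqrt{\frac km\ln\frac{e\min(m,d)}{k}},$$
up to universal factors. It therefore vanishes uniformly in the dimension. Up to logarithms, any other unitarily invariant norm of the Hessian helps only through the bound it gives on the trace norm. We also obtain a dimension-free KL–Wasserstein bound covering deterministic predictors and heavy-tailed dynamics. For neural networks, the constant is controlled by the number of neurons when activations are smooth, and by a VC dimension when they are ReLUs.

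## 1 Introduction

A learning algorithm sees a finite sample and is judged on fresh data. Given a loss $\ell:\mathbb R^d\times\mathcal Z\to\mathbb R$ and a sample $\mathcal S=(z_1,\dots,z_m)\sim\mathcal D^m$, one compares the population risk $\mathrm R_{\mathcal D}(w)=\mathbb E_z\ell(w,z)$ with the empirical risk $\hat{\mathrm R}_{\mathcal S}(w)=\frac1m\sum_i\ell(w,z_i)$. The *generalisation gap* is $\Delta_{\mathcal S}=|\mathrm R_{\mathcal D}-\hat{\mathrm R}_{\mathcal S}|$.

Classical PAC-Bayes bounds control the mean gap under a posterior $\rho$ through its KL divergence from a data-free prior $\pi$. This divergence is typically infinite for deterministic predictors, which has motivated bounds based on transport distances (Amit et al., 2022; Haddouche and Guedj, 2023; Beck et al., 2026). Viallard et al. (2024) combined the two approaches. For $\ell\in[0,1]$, they proved that with probability at least $1-\delta$, all $\rho$ and $\eta$ satisfy
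$$\mathbb E_\rho\Delta_{\mathcal S}\le\sqrt{L(m,\delta/2)\,\mathrm W_1(\rho,\eta)+\frac{\mathrm{KL}(\eta\|\pi)+\ln(4\sqrt m/\delta)}{2m}},\tag{1}$$
provided that $\Delta_{\mathcal S}^2$ is $L(m,\delta')$-Lipschitz with probability $1-\delta'$.

The value of (1) depends on this constant being small. Transferring a guarantee with the trivial constant, twice that of the loss, never improves on the guarantee one started from (Picard-Weibel et al., 2025). Yet the known rates concern finite classes or linear models, or involve the dimension $d$. Viallard et al. bound the Lipschitz constant of the gap by a Rademacher complexity of difference quotients, which they estimate numerically. This leaves open when the constant decays in high dimension, and how fast.

**Contributions.**

- We find the minimax Lipschitz constant of the gap for losses with Hessians of bounded trace norm, up to universal factors (Theorems 4.1 and 4.2). No convexity or parametric structure is assumed.
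- We determine it, up to logarithms, for every unitarily invariant norm on the Hessian (Theorem 4.3).
- We prove an analogue of (1) with an explicit, optimal, dimension-free Wasserstein coefficient and no assumption on the gap (Theorem 4.4).
- For norm-bounded ReLU networks, we bound the constant from both sides by VC dimensions (Theorem 5.2). From two hidden layers on, it can be much larger than for smooth networks (Corollary 5.1).

**Outline.** Section 2 fixes notation. Section 3 presents the three ingredients of the upper bound, and Section 4 states the main results. Section 5 treats neural networks and heavy-tailed dynamics. Proofs are in Appendix A.

## 2 Notation and Background

**Flat losses.** We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_1$ for the operator, Frobenius and trace norms. The letters $c,C$ denote positive universal constants unless stated otherwise. Losses are jointly measurable and integrable in $z$.

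**Definition 2.1.** A $C^2$ function $f$ on $\mathbb R^d$ is *$(\beta,k)$-flat* if $\|\nabla^2f\|\le\beta$ and $\|\nabla^2f\|_1\le k\beta$ everywhere. A loss is $(\beta,k)$-flat if every $\ell(\cdot,z)$ is.

The eigenvectors of the Hessian may vary freely with $w$ and $z$, so no common low-dimensional subspace is assumed. Every $\beta$-smooth $C^2$ loss is $(\beta,d)$-flat.

We write $\mathrm{Lip}_{\mathcal W}$ for the Lipschitz constant on a convex set $\mathcal W$. A continuous function and its absolute value have the same constant, as one sees by splitting a segment at a zero. Thus, for a flat loss and a ball $\mathcal B$,
$$\mathrm{Lip}_{\mathcal B}(\Delta_{\mathcal S})=\sup_{w\in\mathcal B}|\nabla\mathrm R_{\mathcal D}(w)-\nabla\hat{\mathrm R}_{\mathcal S}(w)|.$$

**Probabilistic tools.** Let $\xi$ be a standard Gaussian vector and $P_tf(w)=\mathbb Ef(w+\sqrt t\,\xi)$. A vector $X$ is *$t$-sub-Gaussian* if $\mathbb Ee^{\langle\theta,X\rangle}\le e^{t|\theta|^2/2}$ for all $\theta$. Such a vector is centred. We use four known facts.

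- **(F1) Change of measure.** $\mathbb E_Q\varphi\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^\varphi$.
- **(F2) Convex comparison** (van Handel, 2025, building on Liu, 2025). There is a universal $c_0$ such that $\mathbb EM(X)\le\mathbb EM(c_0\sqrt t\,\xi)$ for every $t$-sub-Gaussian $X$ and every convex $M$.
- **(F3) Contraction** (Caffarelli, 2000). A law with density proportional to $e^{-|y|^2/2\tau}q(y)$, with $q$ log-concave, is the law of $T(\xi)$ for a $\sqrt\tau$-Lipschitz map $T$. In particular, it satisfies Poincaré's inequality with constant $\tau$.
- **(F4) Maxima.** The expected maximum of $N\ge2$ independent sums of $n$ random signs is at least $c\min(n,\sqrt{n\ln N})$.

## 3 Three Steps Towards a Dimension-Free Constant

The first step is a vector-valued PAC-Bayes inequality. It randomises the direction, as in Catoni and Giulini (2017).

**Lemma 3.1.** *Let $\varepsilon$ be uniform on $\{\pm1\}^m$. Let $P$ and $(Q_\varepsilon)$ be probability measures on one space, and let $F_1,\dots,F_m$ map that space to $\mathbb R^d$. If $\mathbb E\,\mathrm{KL}(Q_\varepsilon\|P)\le I$ and $\mathbb E\int|F_i|^2dQ_\varepsilon\le v^2$ for all $i$, then*
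$$\mathbb E\Big|\frac1m\sum_i\varepsilon_i\int F_i\,dQ_\varepsilon\Big|\le v\sqrt{\frac{4I+2}{m}}.$$

The second step compresses a random predictor at every resolution. It uses the classical optimality conditions of rate–distortion theory (Csiszár, 1974).

**Lemma 3.2.** *Let $w$ be a finitely supported random vector in the unit ball of $\mathbb R^d$, and let $t_j=2^{-j}t_0>0$. There are random vectors $a_0,a_1,\dots$ in the unit ball, independent given $w$, such that, writing $I_j$ for the mutual information of $w$ and $a_j$:*

1. *given $a_j$, the residual $w-a_j$ is $t_j$-sub-Gaussian;*
2. *$\sum_{j\ge0}t_jI_j\le1$;*
3. *$I_j\le d/2+d\ln(3/\sqrt{dt_j})$ whenever $dt_j\le1$.*

The third step shows that flat functions barely notice these residuals.

**Lemma 3.3.** *If $f$ is $(1,k)$-flat and $X$ is finitely supported and $t$-sub-Gaussian, then for every $a\in\mathbb R^d$,*
$$\mathbb E|\nabla f(a+X)-\nabla f(a)|^2\le Ckt.$$

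**Analysis of the three steps.** Smoothness alone would give $dt$ in Lemma 3.3, so this is where the dimension disappears. Bound (1) uses a single intermediate distribution. We use one at each resolution, in the spirit of information-theoretic chaining (Audibert and Bousquet, 2007; Asadi et al., 2018; Liu, 2025). Level $j$ costs about $\sqrt{kt_jI_j/m}$. By item 2 the levels share one budget, so $J$ levels cost only a factor $\sqrt J$.

## 4 The Lipschitz Constant under Various Notions of Flatness

Throughout this section, $\mathcal B$ is the ball of radius $r$ around a data-free point $w_0$.

### 4.1 The Central Case: Hessians of Bounded Trace Norm

For $1\le k\le\min(m,d)$, set
$$\omega(m,d,k)=\sqrt{\frac km\ln\frac{e\min(m,d)}k}.$$

**Theorem 4.1.** *Let $\ell$ be $(\beta,k)$-flat, with $|\nabla\ell(w_0,z)|\le G$ for all $z$. For every $\mathcal D$,*
$$\mathbb E\,\mathrm{Lip}_{\mathcal B}(\Delta_{\mathcal S})\le C\beta r\,\omega(m,d,k)+\frac{2G}{\sqrt m}.$$
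*With probability at least $1-\delta$, the constant exceeds its mean by at most $(G+\beta r)\sqrt{2\ln(1/\delta)/m}$.*

This rate, including its logarithm, cannot be improved.

**Theorem 4.2.** *For $2\le k\le\min(m,d)$, there are a $(\beta,k)$-flat loss with $|\nabla\ell(w_0,z)|\le\beta r$ and a distribution $\mathcal D$ such that*
$$\mathbb E\,\mathrm{Lip}_{\mathcal B}(\Delta_{\mathcal S})\ge c\beta r\,\omega(m,d,k).$$

**On the constant in (1).** Writing $\Lambda=\mathrm{Lip}_{\mathcal B}(\Delta_{\mathcal S})$, we have
$$\mathrm{Lip}_{\mathcal B}(\Delta^2_{\mathcal S})\le2\Lambda\big(\Delta_{\mathcal S}(w_0)+r\Lambda\big).$$
For bounded flat losses, Hoeffding's inequality at $w_0$ and Theorem 4.1 therefore give $L(m,\delta)=O(\ln m/m)$ on $\mathcal B$, uniformly in $d$. Up to the logarithm, this is the rate Amit et al. (2022) obtained for finite classes.

**Comparison with earlier work.** Theorem 4.1 is also a uniform law for gradients. For general smooth losses, Mei et al. (2018) obtain a rate of order $\sqrt{d\ln m/m}$. Foster et al. (2018) remove the dimension for structured losses such as smooth generalised linear models. Theorem 4.1 needs only the spectrum of the Hessian. It implies that empirical stationary points in $\mathcal B$ are nearly stationary for the population risk once $m\gg k$, however large $d$ is.

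### 4.2 Beyond the Trace Norm

Flatness is also commonly measured by the top eigenvalue or the Frobenius norm. Let $\|\cdot\|_E$ be any unitarily invariant norm on $d\times d$ matrices, normalised to equal one on rank-one orthogonal projections. Define
$$d_E=d/\|\mathrm I_d\|_E.$$

**Theorem 4.3.** *Let $m\ge d_E$. Let $\Lambda_E$ be the supremum of $\mathbb E\,\mathrm{Lip}_{\mathcal B}(\Delta_{\mathcal S})$ over all distributions and all $C^2$ losses with $\|\nabla^2\ell\|_E\le\beta$ everywhere and $|\nabla\ell(w_0,z)|\le\beta r$. Then*
$$\frac{c}{\ln^2(ed/d_E)}\le\frac{\Lambda_E}{\beta r\sqrt{d_E/m}}\le C\sqrt{\ln(ed/d_E)}.$$

**Analysis of the bound.** For the Schatten $p$-norm, $d_E=d^{1-1/p}$. The effective dimension is thus $d$ for the top eigenvalue, $\sqrt d$ for the Frobenius norm and $1$ for the trace norm.

Flatness is also needed well outside $\mathcal B$. For $2\le K^2\le cd$, the proof gives a loss whose Hessian has trace norm $O(\ln^2K)$ on the ball of radius $K$. Its expected maximal gap on the unit ball is nevertheless at least $c\min(1,\sqrt{d/(K^2m)})$.

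### 4.3 An Interpolation Bound with No Assumption on the Gap

For a PAC-Bayes bound it is enough to control the gap over long distances. This requires only the signed trace and costs no logarithm.

**Theorem 4.4.** *Let $\ell\in[0,1]$ be $C^2$ in $w$, with $|\operatorname{tr}\nabla^2\ell|\le T$ everywhere for some $T>0$. For any data-free prior $\pi$, with probability at least $1-\delta$, all $\rho$ and $\eta$ satisfy*
$$\mathbb E_\rho\Delta_{\mathcal S}\le3\sqrt{\frac T{2m}}\,\mathrm W_1(\rho,\eta)+2\sqrt{\frac{\mathrm{KL}(\eta\|\pi)+\ln(\sqrt2/\delta)}m}.$$
*The Wasserstein coefficient is optimal up to a universal factor. If $C\le Tr^2\le\min(m,d)$, some such loss and distribution have $\mathbb E\sup_{\mathcal B}\Delta_{\mathcal S}\ge cr\sqrt{T/m}$.*

**Comparison with earlier work.** Hessian traces arise from a single Gaussian perturbation in Wang and Mao (2022), with rate $m^{-1/3}$. They also arise in Zhang et al. (2024), with a multiplicative factor on the empirical risk and a Taylor remainder. Lugosi and Neu (2022) expand the loss into Gaussian-smoothed pieces, obtaining a Wasserstein bound for infinitely smooth losses with a factor $\sqrt d$. Nakakita (2024) combines PAC-Bayes with a second-order expansion for logistic regression. Our proof is closest to these last two, and applies a change of measure at every time of the heat flow.

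## 5 Consequences in Statistical Learning

### 5.1 Neural Networks: Neurons Versus Weights

Consider matrices $W_l\in\mathbb R^{n_l\times n_{l-1}}$ for $1\le l\le L$, with the Euclidean distance on their entries. Inputs satisfy $|x|\le1$.

**Smooth activations.** Let $h_0=x$, $h_l=\phi_l(W_lh_{l-1})$ for $l<L$, and $\ell=\psi(W_Lh_{L-1},y)\in[0,1]$. Assume that each $\phi_l$ takes values in the unit ball. Assume also that $\phi_l$ and $\psi(\cdot,y)$ are $C^2$, with first and second derivatives of operator norm at most $b$. An example is a GELU followed by $u\mapsto u/\sqrt{1+|u|^2}$, a smooth version of the layers of Viallard et al. (2024).

**Corollary 5.1.** *Let $n_1,\dots,n_L\le n$, with $n_0$ arbitrary. Let $\mathcal W$ consist of the weights within distance $r$ of a data-free point that satisfy $\|W_l\|\le b$ for $l\ge2$. With probability at least $1-\delta$,*
$$\mathrm{Lip}_{\mathcal W}(\Delta_{\mathcal S})\le C_{L,b}(1+r)\sqrt{\frac{n\ln(em)+\ln(1/\delta)}m}.$$

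**ReLU activations.** Let $\sigma(t)=\max(t,at)$ with $0\le a<1$, and let $f_W(x)=W_L\sigma(\cdots\sigma(W_1x))$ with $L\ge2$ and $n_L=1$. Take $\mathcal W=\{W:\|W_l\|_F\le1\ \forall l\}$ and $\ell=(1-yf_W(x))/2$ with $y\in\{\pm1\}$.

Let $V$ be the VC dimension of the sets $\{f>0\}$, where $f$ ranges over *unconstrained* networks with dimensions $(n_0,\dots,n_{L-2},1)$. Define $V^-$ in the same way with $n_0,\dots,n_{L-2}$ each reduced by one.

**Theorem 5.2.** *If $n_0,\dots,n_{L-2}\ge2$, then*
$$\frac{1-a}{8\sqrt{1+3m/V^-}}\le\sup_{\mathcal D}\mathbb E\,\mathrm{Lip}_{\mathcal W}(\Delta_{\mathcal S})\le CL\sqrt{\frac{V\ln(2L)}m}.$$
*For $L\ge3$, moreover, $V^-\ge(n_0-3)\lfloor(n_1-1)/3\rfloor$.*

With one hidden layer, $V=n_0$ and the width is irrelevant. The dependence on $n_0$ was known for a single neuron (Foster et al., 2018).

With a fixed number of hidden layers, at least two, and with input dimension and widths equal to $n$, both $V$ and $V^-$ are $n^2$ up to a logarithm (Bartlett et al., 2019). Despite the norm constraints, the worst-case constant then stays of order one until $m$ reaches the number of weights. With smooth activations, it decays once $m$ exceeds the number of neurons by a logarithmic factor.

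### 5.2 Dimension-Free Bounds for Heavy-Tailed SDEs

Viallard et al. (2024) apply (1) to the dynamics
$$dh_t=-\big(\nabla\hat{\mathrm R}_{\mathcal S}(h_t)+2\lambda h_t\big)\,dt+\varsigma\,d\mathrm L^\alpha_t,\tag{2}$$
where $\mathrm L^\alpha$ is a symmetric $\alpha$-stable process and $\lambda,\varsigma>0$. Their bound requires $\alpha>1$ and contains a factor $d\ln d$ and an unevaluated KL term. A trace bound removes all three.

**Corollary 5.3.** *Assume the hypotheses of Theorem 4.4 and $|\nabla\ell|\le G$. For every $\alpha\in(0,2]$, with probability at least $1-\delta$, any invariant law $\rho_\alpha$ of (2) satisfies*
$$\mathbb E_{\rho_\alpha}\Delta_{\mathcal S}\le\frac{3G}{2\lambda}\sqrt{\frac T{2m}}+2\sqrt{\frac{\ln(\sqrt2/\delta)}m}.$$

## 6 Conclusion

For smooth losses, the trace norm of the Hessian replaces the dimension in the Lipschitz constant of the gap, and we found the resulting rate up to universal factors. For ReLU networks, a VC dimension governs the constant even under norm constraints.

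Our flatness assumption is worst-case over examples and parameters, and the constant in Theorem 4.1 is not explicit. We also leave open the exact logarithmic factor in Theorem 4.3.

## A Deferred Proofs

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. In Theorems 4.1–4.3, replacing $\ell$ by $\ell(w_0+r\,\cdot,z)/(\beta r^2)$ lets us assume $w_0=0$ and $\beta=r=1$.

### A.1 Proof of Lemma 3.1

Let $u_\varepsilon$ be a unit vector in the direction of the sum. For $\lambda>0$, put
$$\varphi_\varepsilon(x,y)=\sum_i\Big(\lambda\varepsilon_i\langle y,F_i(x)\rangle-\tfrac{\lambda^2}2\langle y,F_i(x)\rangle^2\Big).$$
Then $\mathbb E_\varepsilon e^{\varphi_\varepsilon(x,y)}\le1$ for all $x,y$.

Apply (F1) to $Q_\varepsilon\otimes\mathcal N(u_\varepsilon,\mathrm I_d)$ and $P\otimes\mathcal N(0,\mathrm I_d)$, and average over $\varepsilon$. The logarithmic term has nonpositive mean by Jensen's inequality. Under $\mathcal N(u_\varepsilon,\mathrm I_d)$, we have $\mathbb E\langle y,F\rangle^2\le2|F|^2$. The quantity to be bounded is therefore at most $\lambda v^2+(I+\frac12)/(\lambda m)$. Optimising over $\lambda$ gives the claim. ∎

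### A.2 Proof of Lemma 3.2

**Step 1: the optimal compression.** Fix $t>0$. For a probability measure $\nu$ on the unit ball, let
$$Z_\nu(w)=\int e^{-|w-b|^2/2t}\,\nu(db),\qquad\Psi_t(\nu)=-\mathbb E\ln Z_\nu(w).$$
By weak compactness, $\Psi_t$ has a minimiser $\nu$. Differentiating along $(1-s)\nu+s\delta_b$ at $s=0$ gives
$$H(b):=\mathbb E\big[e^{-|w-b|^2/2t}/Z_\nu(w)\big]\le1\tag{3}$$
for $b$ in the ball. Projection onto the ball decreases $|w-b|$, so (3) holds for all $b\in\mathbb R^d$. Since $\int H\,d\nu=1$, we have $H=1$ $\nu$-almost everywhere.

Given $w$, draw $a$ from $e^{-|w-a|^2/2t}\nu(da)/Z_\nu(w)$. The marginal law of $a$ is $H\nu=\nu$. By Bayes' rule and (3),
$$\mathbb E\big[e^{\langle\theta,w-a\rangle-t|\theta|^2/2}\,\big|\,a\big]=H(a+t\theta)\le1.$$
Carrying out this construction at each $t_j$, independently given $w$, proves item 1.

**Step 2: the information budget.** Let $\nu_j$ be the law of $a_j$ and $D_j=\mathbb E|w-a_j|^2$. Set $a_{-1}=0$, so that $I_{-1}=0$ and $D_{-1}\le1$. The form of the conditional law, minimality and (F1) give, in turn,
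$$I_j+\frac{D_j}{2t_j}=\Psi_{t_j}(\nu_j)\le\Psi_{t_j}(\nu_{j-1})\le I_{j-1}+\frac{D_{j-1}}{2t_j}.$$
Since $t_{j+1}=t_j/2$, for every $J$,
$$\frac12\sum_{j=0}^Jt_jI_j\le\sum_{j=0}^Jt_j(I_j-I_{j-1})\le\frac12\sum_{j=0}^J(D_{j-1}-D_j)\le\frac12.$$
This proves item 2.

For item 3, use $I_j\le\Psi_{t_j}(\nu')$, where $\nu'$ is uniform on a $\sqrt{dt_j}$-net of the ball with at most $(3/\sqrt{dt_j})^d$ points. ∎

### A.3 Proof of Lemma 3.3

**Step 1: strongly log-concave noise.** Let $Y$ have a law as in (F3), with mean $x$. We show that for every $a$,
$$\mathbb E|\nabla f(a+Y)-\nabla f(a+x)|^2\le3k\tau.\tag{4}$$

Write $Y=T(B_1)$ for a Brownian motion $B$. The martingale $P_{1-s}T(B_s)$ runs from $x$ to $Y$, and its diffusion matrix $A_s$ satisfies $\|A_s\|\le\sqrt\tau$. Hence $|\operatorname{tr}(A_s^\top\nabla^2f\,A_s)|\le k\tau$.

By Itô's formula, $u(a)=\mathbb Ef(a+Y)-f(a+x)$ satisfies $|u|\le k\tau/2$ everywhere. Also $\|\nabla^2u\|\le2$. A central difference with step $h$ gives $|\nabla u|\le k\tau/(2h)+h$, so $|\nabla u|^2\le2k\tau$. This bounds the squared bias in (4).

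By Poincaré's inequality, the variance is at most $\tau\,\mathbb E\|\nabla^2f(a+Y)\|_F^2\le k\tau$. This proves (4).

**Step 2: a coupling with log-concave conditional laws.** To our knowledge, the idea of this coupling is due to Hua et al. (2026). We include a proof.

Let $X$ take the distinct values $x_b$ with probabilities $p_b>0$. Let $Y\sim\mathcal N(0,\tau\mathrm I_d)$ with $\tau=4c_0^2t$. For affine functions $A_b(y)=\langle\theta_b,y\rangle+\kappa_b$, define
$$\Phi(A)=\mathbb E\ln\sum_bp_be^{A_b(Y)}-\sum_bp_bA_b(x_b).$$
Because $X$ and $Y$ are centred, adding one affine function to all the $A_b$ leaves $\Phi$ unchanged. We may thus minimise over the subspace $\sum_bp_bA_b\equiv0$.

On this subspace, put $M=\max_bA_b\ge0$. By (F2) and $\sum_bp_b\kappa_b=0$,
$$\mathbb EM(Y)\ge\mathbb EM(2X)\ge\sum_bp_bA_b(2x_b)=2\sum_bp_bA_b(x_b).$$
Therefore $\Phi(A)\ge\ln\min_bp_b+\frac12\mathbb EM(Y)$. The map $A\mapsto\mathbb EM(Y)$ is continuous and positively homogeneous, and on the subspace it vanishes only at $A=0$. So $\Phi$ is coercive there and has a global minimiser.

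At the minimiser, set $q_b=p_be^{A_b}/\sum_{b'}p_{b'}e^{A_{b'}}$. The first-order conditions read
$$\mathbb Eq_b(Y)=p_b,\qquad\mathbb E[Yq_b(Y)]=p_bx_b.$$
Given $Y$, let $X=x_b$ with probability $q_b(Y)$. Then $X$ has the required law and $\mathbb E[Y\mid X]=X$. Each $q_b$ is log-concave, so the law of $Y$ given $X$ is as in (F3).

**Step 3: conclusion.** Apply (4) to $Y$ given $X$, and then to $Y$ itself. In mean square, $\nabla f(a+Y)$ is within $3k\tau$ of both $\nabla f(a+X)$ and $\nabla f(a)$. The lemma follows with the bound $12k\tau$. ∎

### A.4 Proof of Theorem 4.1

**Step 1: symmetrisation.** Let $f_i(w)=\ell(w,z_i)-\langle\nabla\ell(0,z_i),w\rangle$. These functions are $(1,k)$-flat and satisfy $\nabla f_i(0)=0$. Symmetrisation gives
$$\mathbb E\,\mathrm{Lip}_{\mathcal B}(\Delta_{\mathcal S})\le\frac{2G}{\sqrt m}+2\,\mathbb E_{\mathcal S}\mathfrak R,\qquad\mathfrak R=\mathbb E_\varepsilon\sup_{|w|\le1}\Big|\frac1m\sum_i\varepsilon_i\nabla f_i(w)\Big|.$$
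Fix $\mathcal S$ and let $w=w(\varepsilon)$ attain the supremum. It takes at most $2^m$ values.

**Step 2: chaining.** Apply Lemma 3.2 with $t_j=2^{-j}/k$, drawing the $a_j$ independently of $\varepsilon$ given $w$. Put $a_{-1}=0$ and $I_{-1}=0$. For $j\ge-1$,
$$\mathbb E|\nabla f_i(w)-\nabla f_i(a_j)|^2\le Ckt_j.\tag{5}$$
For $j\ge0$ this is Lemma 3.3, applied given $a_j$. For $j=-1$ it follows from $|w|\le1$.

Let $J=\lceil\log_2(m/k)\rceil$ and write
$$\nabla f_i(w)=\sum_{j=0}^J\mathbb E[\nabla f_i(a_j)-\nabla f_i(a_{j-1})\mid\varepsilon]+\mathbb E[\nabla f_i(w)-\nabla f_i(a_J)\mid\varepsilon].$$
By (5), the last term contributes at most $C\sqrt{k/m}$ to $\mathfrak R$.

For the $j$-th term, use Lemma 3.1 with $Q_\varepsilon$ the conditional law of $(a_{j-1},a_j)$ and $P=\nu_{j-1}\otimes\nu_j$. Conditional independence gives $I=I_{j-1}+I_j$, and (5) gives $v^2\le Ckt_j$. Since $\sum_j\sqrt{t_j}\le C$,
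$$\mathfrak R\le C\sqrt{\frac km}\Big(1+\sum_{j=0}^J\sqrt{t_jI_j}\Big).$$

**Step 3: summing the levels.** At most $2+\log_2(\min(m,d)/k)$ indices $j\le J$ have $t_j\ge1/d$. By Cauchy–Schwarz and item 2 of Lemma 3.2, their terms sum to at most the square root of that number.

For the other indices, $x_j=dt_j<1$ decreases geometrically, and item 3 gives $t_jI_j\le x_j(\frac12+\ln(3/\sqrt{x_j}))$. Their terms sum to at most $C$. Thus $\mathfrak R\le C\omega(m,d,k)$.

Finally, replacing one example changes $\mathrm{Lip}_{\mathcal B}(\Delta_{\mathcal S})$ by at most $2(G+1)/m$. McDiarmid's inequality gives the deviation bound. ∎

### A.5 Proof of Theorem 4.2

**Step 1: the loss.** Let $k'=\lfloor k/2\rfloor$ and $J=1+\lfloor\log_4(\min(m,d)/k)\rfloor$. We use one coordinate $w_*$ and blocks $w_{j,\gamma}\in\mathbb R^{k'}$, for $0\le j<J$ and $1\le\gamma\le4^j$. This takes
$$1+k'(4^J-1)/3\le(2d+2)/3\le d$$
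coordinates. Let $s_j=2^{-j}/\sqrt J$. By volume comparison, the unit ball of $\mathbb R^{k'}$ contains a $\frac12$-separated set $\mathcal U$ with at least $2^{k'}$ points.

An example $z$ consists of independent uniform indices $\gamma_j\in\{1,\dots,4^j\}$ and independent uniform signs $\zeta_{j,u}$, for $j<J$ and $u\in\mathcal U$. For a word $\mathbf u=(u_0,\dots,u_j)\in\mathcal U^{j+1}$, put
$$Q_{\mathbf u}(w)=16\Big(\frac{w_*^2}{s_j^2}+\sum_{i\le j}\frac{|w_{i,\gamma_i}-s_iu_i|^2}{s_is_j}\Big).$$
Define
$$\ell(w,z)=\sum_{j<J}\ \sum_{\mathbf u\in\mathcal U^{j+1}}\zeta_{j,u_j}\,s_j\,w_*\,\chi(Q_{\mathbf u}(w)).$$

**Step 2: flatness.** If $Q_{\mathbf u}(w)<1$, then $|w_{i,\gamma_i}-s_iu_i|<s_i/4$ for all $i\le j$. So at most one word of each length has $Q_{\mathbf u}(w)<1$. Extending a word by one letter at least doubles $Q$.

The words with $Q_{\mathbf u}(w)<1$ therefore form a chain, and all but the longest have $Q_{\mathbf u}(w)<\frac12$. The terms of these shorter words are linear near $w$. Hence at most one term contributes to the Hessian at $w$.

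For that term, of level $j$,
$$|w_*|\le\frac{s_j}4,\qquad|\nabla Q|\le\frac8{s_j},\qquad0\preceq\nabla^2Q\preceq\frac{32}{s_j^2}\mathrm I_d,\qquad\operatorname{tr}\nabla^2Q\le\frac{32(1+2k')}{s_j^2},$$
where the last bound uses $\sum_{i\le j}s_j/s_i\le2$. Up to sign, its Hessian is
$$s_j\chi'(Q)\big(e_*\nabla Q^\top+\nabla Q\,e_*^\top\big)+s_jw_*\big(\chi''(Q)\nabla Q\nabla Q^\top+\chi'(Q)\nabla^2Q\big).$$
This has operator norm at most $C$ and trace norm at most $Ck$. Also $|\nabla\ell(0,z)|\le\sum_js_j\le2$. After division by a universal constant, $\ell$ satisfies the hypotheses.

**Step 3: the gap.** The signs are centred, so $\mathrm R_{\mathcal D}=0$. Choose any $u_{j,\gamma}\in\mathcal U$, and set $w_*=0$ and $w_{j,\gamma}=s_ju_{j,\gamma}$, with unused coordinates zero. Then $|w|^2\le\sum_j4^js_j^2=1$. With superscripts indexing the examples,
$$\partial_*\hat{\mathrm R}_{\mathcal S}(w)=\frac1m\sum_{j<J}s_j\sum_{\gamma\le4^j}\ \sum_{i:\,\gamma^i_j=\gamma}\zeta^i_{j,u_{j,\gamma}}.$$

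Each innermost sum can be maximised separately over $u_{j,\gamma}$. Its number of terms is binomial with mean $m4^{-j}\ge k$. By the Paley–Zygmund inequality, this number is at least half its mean with probability at least $1/8$. By (F4), the expected maximum is at least $c\,2^{-j}\sqrt{km}$. Consequently,
$$\mathbb E\,\mathrm{Lip}_{\mathcal B}(\Delta_{\mathcal S})\ge c\sqrt{\frac km}\sum_{j<J}2^js_j=c\sqrt{\frac{kJ}m}.$$
Since $J\ge c\ln(e\min(m,d)/k)$, the theorem follows. ∎

### A.6 Proof of Theorem 4.3

We have $\|A\|\le\|A\|_E\le\|A\|_1$. Averaging the diagonal matrix of singular values over cyclic shifts gives $\|A\|_1\le d_E\|A\|_E$. The losses in question are thus $(1,d_E)$-flat, and Theorem 4.1 gives the upper bound.

For the lower bound, let $s=\lceil512\|\mathrm I_d\|_E\rceil$. If $s>d$, then $d_E\le513$, and the loss $zw_1^2/2$ with a uniform sign $z$ suffices. Assume $s\le d$. We start from the spherical caps of Feldman (2016) and control how many of them overlap far from the unit ball.

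**Step 1: the caps.** Let $N=\lfloor e^{d/s}\rfloor$, and draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm d^{-1/2}\}^d$. With positive probability:

- all pairwise inner products are at most $\frac12$;
- every matrix formed from $s$ or fewer of these vectors has operator norm at most $8$.

Indeed, Hoeffding's inequality and $\frac14$-nets bound the two failure probabilities by $N^2e^{-d/8}$ and $N^s9^{2d}e^{-8d}$, whose sum is below one. Fix such vectors and put $K^2=s/256\ge2\|\mathrm I_d\|_E$.

If $|w|\le K$, fewer than $s$ indices satisfy $\langle u_b,w\rangle>\frac12$. Otherwise, summing $s$ of the squared inner products would give $s/4<64K^2=s/4$.

**Step 2: the loss.** Let $q=\ln s$, which exceeds $6$, and let $y_b=(2\langle u_b,w\rangle-1)_+$. For $A\subseteq\{1,\dots,N\}$, define
$$\Sigma_A(w)=\sum_{b\in A}y_b^q,\qquad f_A(w)=\chi(|w|^2/K^2)\,\chi(\Sigma_A(w)).$$
The derivatives of $f_A$ vanish unless $|w|\le K$ and $\Sigma_A\le1$. In that region, Step 1 and Hölder's inequality give
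$$\sum_{b\in A}y_b^{q-1}\le\sum_{b\in A}y_b^{q-2}\le s^{2/q}=e^2.$$
Hence $|\nabla\Sigma_A|\le Cq$ and $\|\nabla^2\Sigma_A\|_1\le Cq^2$.

The radial factor has gradient at most $C$, and its Hessian has $E$-norm at most $C(1+\|\mathrm I_d\|_E)/K^2\le C$. The product rule gives $\|\nabla^2f_A\|_E\le Cq^2$ everywhere. Moreover $\nabla f_A(0)=0$.

**Step 3: the gap.** Let the example be a uniformly random subset $A$. We have $f_A(0)=1$ and $f_A(u_b)=\mathbf 1\{b\notin A\}$. The gap vanishes at $0$, and the signed gaps at the $u_b$ are independent centred binomial averages. By (F4),
$$\mathbb E\max_b\Delta_{\mathcal S}(u_b)\ge c\min\Big(1,\sqrt{\frac d{sm}}\Big)\ge c'\sqrt{\frac{d_E}m}.\tag{6}$$
Divide the loss by $Cq^2$ and use $q\le C\ln(ed/d_E)$ to conclude.

The argument works for any integer $512\le s\le d$. Omitting the radial factor gives the example described after Theorem 4.3. ∎

### A.7 Proof of Theorem 4.4

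**Step 1: decomposing the loss.** Let $\tau=1/T$ and $\mu=\delta_\tau+T\mathbf 1_{(0,\tau)}(t)\,dt$, a measure of mass $2$. Put $\varphi_\tau=\ell$, and $\varphi_t=-\operatorname{tr}\nabla^2\ell/(2T)$ for $t<\tau$. Itô's formula gives
$$\ell=P_\tau\ell-\frac12\int_0^\tau P_t\operatorname{tr}\nabla^2\ell\,dt=\int P_t\varphi_t\,\mu(dt).$$
Let $g_t(w)$ be the population mean of $\varphi_t(w,\cdot)$ minus its empirical mean. Each $\varphi_t$ ranges in an interval of length one. So $g_t(w)$ is $\frac1{4m}$-sub-Gaussian, which implies $\mathbb E_{\mathcal S}e^{mg_t(w)^2}\le\sqrt2$.

**Step 2: changing measure at each time.** Let $\Phi_t=\ln P_t(e^{mg_t^2})\ge0$. Jensen's inequality and (F1) for two Gaussians give, for all $w$ and $v$,
$$m(P_tg_t(w))^2\le\frac{|w-v|^2}{2t}+\Phi_t(v).$$
Since $\int(2t)^{-1/2}\mu(dt)=3\sqrt{T/2}$,
$$\sqrt m\,\Delta_{\mathcal S}(w)\le3\sqrt{T/2}\,|w-v|+\int\sqrt{\Phi_t(v)}\,\mu(dt).$$
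Integrate over an optimal coupling of $\rho$ and $\eta$. By Jensen's inequality and (F1), the last term contributes at most $2\sqrt{\mathrm{KL}(\eta\|\pi)+\ln Z}$, where $Z$ is the mean of $e^{\Phi_t(v)}$ under $\pi\otimes\mu/2$. As $\mathbb E_{\mathcal S}Z\le\sqrt2$, Markov's inequality proves the bound.

**Step 3: optimality.** Use the construction of Section A.6 for the operator norm, in $d'=\lfloor cTr^2\rfloor$ of the coordinates. Here $s=512$ and $q$ is a universal constant. For small enough $c$, the loss $f_A((w-w_0)/r)\in[0,1]$ has Hessian trace at most $Cd'/r^2\le T$ in absolute value. Inequality (6) gives the claim. ∎

### A.8 Proof of Corollary 5.1

Constants in this proof depend on $L$ and $b$.

**Step 1: the Hessian has low rank.** On the set where $\|W_l\|\le2b+5$ for $l\ge2$, the chain rule gives $|\nabla\ell|\le C$ and $\|\nabla^2\ell\|\le C$.

If $\dot W_lh_{l-1}=0$ for every $l$, the loss is constant along the line $W+t\dot W$. The quadratic form of the Hessian therefore vanishes on a subspace of codimension at most $Ln$. It has at most $Ln$ eigenvalues of each sign, so $\|\nabla^2\ell\|_1\le Cn$ on that set.

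**Step 2: a flat cutoff.** For a matrix $U$ with both dimensions at most $n$, let
$$M(U)=\min_{U'}\Big(\|U'\|+\tfrac12\|U-U'\|_F^2\Big),\qquad N(U)=\mathbb EM(U+\Xi/\sqrt n),$$
where $\Xi$ is a standard Gaussian matrix. The Moreau envelope $M$ is convex. Its gradient is $1$-Lipschitz and has trace norm at most one.

Hence $N$ is smooth, with $|\nabla N|\le1$, $0\preceq\nabla^2N\preceq\mathrm I$ and $\|U\|-\frac12\le N(U)\le\|U\|+2$. Gaussian integration by parts gives
$$\operatorname{tr}\nabla^2N(U)=\sqrt n\,\mathbb E\langle\nabla M(U+\Xi/\sqrt n),\Xi\rangle\le\sqrt n\,\mathbb E\|\Xi\|\le2n.$$

The loss $\ell\cdot\prod_{l\ge2}\chi(N(W_l)/(2b+4))$ equals $\ell$ on $\mathcal W$ and vanishes outside the set of Step 1. By the product rule it is $(C,\min(n,d))$-flat, with gradient at most $C$. If $m\ge n$, apply Theorem 4.1. If $m<n$, the gradient bound suffices. ∎

### A.9 Proof of Theorem 5.2

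**Step 1: the lower bound.** Take $V^-$ shattered points $x'_j$, rescaled to have norm at most $1/\sqrt2$. Let $x$ be uniform on the points $(x'_j,1/\sqrt2)$, with an independent uniform label. Then $\mathrm R_{\mathcal D}\equiv\frac12$.

Let $S_j$ be the sum of the sample labels at the $j$-th point. Choose a reduced network $f'$, with matrices $W'_l$, such that $f'(x'_j)>0$ exactly when $S_j>0$. Define the full network as follows:

- for $l\le L-2$, $W_l=\operatorname{diag}(\theta W'_l,\,2^{-1/(2L)})$;
- $W_{L-1}$ has first row $(\theta W'_{L-1},\,t)$ and zeros elsewhere;
- $W_L$ selects the first coordinate.

For small $\theta>0$ and $|t|$, these weights lie in $\mathcal W$. The output is $\sigma(\theta^{L-1}f'(x')+\kappa t)$, where $\kappa\ge\frac12$ depends only on $L$.

The left derivative of $\mathrm R_{\mathcal D}-\hat{\mathrm R}_{\mathcal S}$ in $t$ at $0$ is
$$\frac\kappa{2m}\sum_j\big(aS_j+(1-a)(S_j)_+\big).$$
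Its mean is $\frac{\kappa(1-a)}{4m}\sum_j\mathbb E|S_j|$. With $p=m/V^-$, we have $\mathbb ES_j^2=p$ and $\mathbb ES_j^4\le p+3p^2$. Hölder's inequality gives $\mathbb E|S_j|\ge p/\sqrt{1+3p}$, which proves the lower bound.

**Step 2: the upper bound.** Along a segment of $\mathcal W$ with direction $\dot W$, the chain rule holds almost everywhere with $\sigma'(t)=a+(1-a)\mathbf 1\{t>0\}$.

Expand the derivative of $f_W(x)$ over paths through the hidden layers. It is a linear combination of functions $\gamma(x)\langle v,x\rangle$, where $|v|=1$ and $\gamma$ is the product of the $L-1$ values of $\sigma'$ along a path. By submultiplicativity of the Frobenius norm, the absolute coefficients sum to at most $\sum_l\|\dot W_l\|_F\le\sqrt L\,|\dot W|$. Fubini's theorem and symmetrisation give
$$\mathbb E\,\mathrm{Lip}_{\mathcal W}(\Delta_{\mathcal S})\le\sqrt L\ \mathbb E\sup_\gamma\Big|\frac1m\sum_i\varepsilon_i\gamma(x_i)x_i\Big|.$$

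The sign of any hidden neuron can be carried to the last hidden layer, so each indicator belongs to a class of VC dimension at most $V$. The products $\gamma$ thus have empirical $L_2$ entropy at most $CLV\ln(2L/u)$ at scale $u\le1$.

By the Kahane–Khintchine inequality, $\gamma\mapsto m^{-1/2}|\sum_i\varepsilon_i\gamma(x_i)x_i|$ has sub-Gaussian increments in that metric. Dudley's inequality bounds the expected supremum above by $C\sqrt{LV\ln(2L)/m}$.

**Step 3: the size of $V^-$.** Three neurons compute
$$\tau(t)=\sigma(t+1)-2\sigma(t)+\sigma(t-1)=(1-a)(1-|t|)_+.$$
Take the inputs $(e_i,j,1)$ with $1\le i\le n_0-3$ and $1\le j\le\lfloor(n_1-1)/3\rfloor$. For arbitrary $u_{ij'}\in\{0,n_1\}$, one reduced hidden layer computes $\sum_{j'}\tau(j-j'+u_{ij'})$. This is positive exactly when $u_{ij}=0$, so the inputs are shattered. Further layers can preserve the sign. ∎

### A.10 Proof of Corollary 5.3

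Start (2) from $h_0\sim\rho_\alpha$, and let
$$o_t=e^{-2\lambda t}h_0+\varsigma\int_0^te^{-2\lambda(t-s)}\,d\mathrm L^\alpha_s.$$
Variation of constants gives $|h_t-o_t|\le G/(2\lambda)$. The law of $h_t$ is $\rho_\alpha$ for all $t$, and $o_t$ converges in law to a stable distribution $\pi$ that does not depend on $\mathcal S$.

The joint laws of $(h_t,o_t)$ are tight. Any weak limit couples $\rho_\alpha$ and $\pi$ within distance $G/(2\lambda)$. Apply Theorem 4.4 with $\eta=\pi$. ∎
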